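# Jumps of the Value Function and Waiting Times at Moderate Points in Zermelo Navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We measure the jumps of the time minimal value function of a smooth Zermelo navigation problem, in any dimension, near the points where the current is exactly as fast as the ship. Near a cusp of an abnormal geodesic, the value function is the least positive root of a quartic polynomial with smooth coefficients. At a singular point of the geodesic flow, a ship confined to a shrinking neighbourhood needs a positive, possibly infinite, waiting time to reach all nearby points. We compute this time from the 2-jet of the data. We also obtain a necessary and sufficient condition for local controllability, valid at every point when 1 is a regular value of the speed of the current.

**Keywords.** Zermelo navigation, abnormal geodesics, value function, local controllability, conjugate time.

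## Introduction

Let $(M,g)$ be a smooth Riemannian manifold of dimension $n\ge2$ and let $F_0$ be a smooth vector field, the current. The Zermelo navigation problem is the time minimal control problem for
$$\dot q=F_0(q)+u,\qquad \|u\|\le 1 .$$
The current is weak, moderate or strong according as $\|F_0\|$ is smaller than, equal to or larger than $1$. By the Maximum Principle, minimizers are geodesics, that is, projections of trajectories of the Hamiltonian $\mathbf M(q,p)=p\cdot F_0+\|p\|$. Those with $\mathbf M=0$ are called abnormal.

Carathéodory [7] observed, for a linear current in the plane, that the value function jumps across an abnormal geodesic. Bonnard, Cots, Gergaud and Wembe [3] related this to the cusp that the geodesic makes on the moderate set. Bonnard, Rouot and Wembe [5] studied the phenomenon on surfaces with a semi-normal form and found an alternative. Either the abnormal geodesic has a semicubical cusp, and the value function is discontinuous along the incoming arc, or the geodesic flow has a singular point, with spectrum $\{0,\pm\lambda\}$ or $\{0,\pm i\gamma\}$ in their normalization. The value function is not examined in the second case.

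We ask what this spectrum means for the ship and, more generally, how much time is lost in a jump near the moderate set. We answer for both cases and in every dimension.

*Cusp points.* The short times at which the ship can travel between two points close to the cusp are exactly those where a certain quartic polynomial is nonnegative (Theorem 2.2). The jump is the difference of two of its roots. This gives the asymptotics of the jump and of the cut time of abnormal geodesics (Theorem 2.3). For $n\ge3$, those which head obliquely towards the moderate set lose optimality strictly inside the strong current domain.

*Singular points.* Here the value function jumps at the initial point itself. For a ship confined to a shrinking neighbourhood, the jump tends to the first conjugate time of an explicit linear equation (Theorem 3.3). On a surface this waiting time is $\pi/\gamma$ if the spectrum has imaginary parts $\pm\gamma\neq0$, and is infinite otherwise. If the waiting time is infinite and $d\|F_0\|\ne0$, there is a local barrier which the ship can cross in one direction only (Theorem 3.4). This characterizes local controllability whenever $1$ is a regular value of $\|F_0\|$, with no further genericity assumption (Corollary 3.5). In dimension three the criterion involves the helicity of the current.

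For generic systems on surfaces, the qualitative theory of local controllability is due to Davydov [8]. The generic singular points are then his folded saddles, nodes and foci. Our contribution is the exact quartic description, the value of the waiting time, and the criterion in all dimensions, including degenerate spectra.

Several ideas come from elsewhere. The Lorentzian lift is that of Caponio, Javaloyes and Sánchez [6], who call the constant abnormal geodesics exceptional. The link between conjugate times and openness of the extremity mapping is classical, see [4]. An example where a quadratic form produces a minimal controllability time is given in [2, §2.3.2]. The ballistic picture behind Theorem 2.3 has a counterpart for Jacobi–Maupertuis metrics in Montgomery [12].

Section 1 fixes the notation and separates the two kinds of moderate points. Section 2 treats cusp points and Section 3 treats singular points.

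## 1. General concepts for Zermelo navigation problems

### 1.1. Accessibility sets and waiting time

Set $\theta=g(F_0,\cdot)$ and $\rho=\frac12(\|F_0\|^2-1)$. An absolutely continuous curve is admissible if and only if $\Delta(q,\dot q)\ge0$ a.e., where
$$\Delta(q,v)=\tfrac12\big(1-\|v-F_0\|^2\big)=\theta(v)-\tfrac12\|v\|^2-\rho(q).\tag{1}$$
For an open set $V$, let $A_V(q_0,t)$ be the set of extremities at time $t$ of the admissible curves which start at $q_0$ and stay in $V$. Let
$$T_V(q_0,q)=\inf\{t\ge0;\ q\in A_V(q_0,t)\}\in[0,+\infty].$$
The subscript is omitted when $V=M$.

**Definition 1.1.** The system is *locally controllable* at $q_*$ if, for every neighbourhood $V$ of $q_*$, the set $\bigcup_tA_V(q_*,t)$ is a neighbourhood of $q_*$. The *waiting time* at $q_*$ is
$$w(q_*)=\sup_{V\ni q_*}\ \limsup_{q\to q_*}T_V(q_*,q).$$

A finite waiting time implies local controllability. At a weak point, $w=0$. At a strong point the system is not locally controllable: by (1), any function with differential $\theta$ at that point increases along nearby admissible curves.

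### 1.2. Maximum Principle

Let $u$ be the unit vector dual to $p/\|p\|$. The Hamiltonian equations of $\mathbf M$ become
$$\dot q=F_0+u,\qquad \nabla_tu=-(\nabla F_0)^*u+\langle(\nabla F_0)^*u,u\rangle u .\tag{2}$$
They define a vector field $X_s$ on the unit sphere bundle. A geodesic is abnormal when $\langle\dot q,u\rangle=0$, and then
$$\|\dot q\|^2=\theta(\dot q)=2\rho(q).\tag{3}$$

### 1.3. The two kinds of moderate points

At a moderate point $q_*$, put
$$\kappa=d\rho(F_0),\qquad a=\nabla\rho-\kappa F_0\in F_0^\perp .$$
An abnormal geodesic through $q_*$ has $u=-F_0$ there. Since $(\nabla F_0)^*F_0=\nabla\rho$, equation (2) gives
$$\dot q=0,\qquad \ddot q=\nabla_tu=a.\tag{4}$$

**Definition 1.2.** The moderate point $q_*$ is a *cusp point* if $a\ne0$. It is a *singular point* if $a=0$, that is, if $X_s$ vanishes at $(q_*,-F_0(q_*))$.

**Remark 1.** Singular points are often unavoidable. Let $D$ be a compact component of $\{\rho\ge0\}$ on which $0$ is a regular value of $\rho$. If $\partial D$ contains no singular point, then $F_0-s\nabla\rho$ vanishes nowhere on $\partial D$ for $s\ge0$, and it points outwards for large $s$. Since $F_0$ has no zero in $D$, the Poincaré–Hopf theorem gives $\chi(D)=0$. So there are singular points whenever $D$ is a ball.

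Coordinates $q=(x,y)\in\mathbb R\times\mathbb R^{n-1}$ are called *adapted* if they are centred and orthonormal at $q_*$, with $F_0(q_*)=\partial/\partial x$. In such coordinates $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, and $F_0(q_*)^\perp$ is identified with the $y$-space.

## 2. The value function near a cusp point

### 2.1. A brief recap about the Lorentzian lift

As in [6], equip $\mathbb R\times M$ with the Lorentzian metric
$$\mathbf g=g-2\,\theta\,dt+2\rho\,dt^2 .$$
The vector $(1,v)$ has square $-2\Delta(q,v)$, so the graphs of admissible curves are the future causal curves. The dual metric is $\|p\|^2-(p_t+p\cdot F_0)^2$. Hence the future null geodesics are, up to parameterization, the graphs of the geodesics (2), and they satisfy $p_t=-\mathbf M(q,p)$.

We use the following classical facts ([10, Prop. 4.5.1], and [11] for absolutely continuous curves). The point $(0,q_*)$ has a neighbourhood $\mathcal O$ in which any two points are joined by a unique geodesic $\Gamma:[0,1]\to\mathcal O$, depending smoothly on its extremities. Two distinct points are joined by a future causal curve in $\mathcal O$ if and only if $\Gamma$ is future causal.

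Let $\Omega(t,q_0,q)=\mathbf g(\dot\Gamma,\dot\Gamma)$, where $\Gamma$ joins $(0,q_0)$ to $(t,q)$. This is twice Synge's world function, and it is smooth near $(0,q_*,q_*)$. Invariance under time translations gives $\Omega(t,q_0,q)=\Omega(-t,q,q_0)$.

**Lemma 2.1.** *For $q_0,q$ close to $q_*$ and small $t\ge0$:*

1. *$q\in A(q_0,t)$ if and only if $\Omega(t,q_0,q)\le0$.*
2. *If $t>0$ and $\Omega=0$, then $d_q\Omega\ne0$.*
3. *If $t>0$, an abnormal geodesic joins $q_0$ to $q$ in time $t$ if and only if $\Omega=\partial_t\Omega=0$.*

*Proof.* Admissible velocities are locally bounded, so the graphs of short admissible curves from $q_0$ stay in $\mathcal O$. The function $t$ is strictly monotone on nonconstant causal geodesics. This gives item 1.

If $t>0$, then $\Omega=0$ means that $\Gamma$ is a future null geodesic. By the first variation formula,
$$d_{(t,q)}\Omega=2\,\mathbf g(\dot\Gamma(1),\cdot)=(-\mathbf M(q,p),\,p),$$
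where $p\neq0$ is the final adjoint vector. Items 2 and 3 follow. ∎

### 2.2. The quartic of arrival times

Use adapted coordinates, with $q_0=(x_0,y_0)$ and $q=(x,y)$. Give weight $1$ to $t$, weight $2$ to $y,y_0$, and weight $3$ to $x,x_0$.

**Theorem 2.2.** *Let $q_*$ be a cusp point. There exist $t_*>0$, a neighbourhood $V$ of $q_*$ and a polynomial*
$$P(t,q_0,q)=t^4+c_3t^3+c_2t^2+c_1t+c_0,\qquad c_j\in C^\infty(V\times V),$$
*with the following properties for $q_0,q\in V$.*

1. *For $0\le t\le t_*$, one has $q\in A(q_0,t)$ if and only if $P\ge0$.*
2. *Up to terms of weight at least $5$,*
$$P=t^4-\frac{12}{|a|^2}\Big(\langle a,y+y_0\rangle\,t^2-2(x-x_0)\,t+|y-y_0|^2\Big).\tag{5}$$
3. *If $q\ne q_0$, then $P$ has one positive root $t_1$ or three positive roots $t_1\le t_2\le t_3$, counted with multiplicity, and $T(q_0,q)=t_1$.*
4. *The function $T(q_0,\cdot)$ is discontinuous at $q\ne q_0$ if and only if $t_1=t_2<t_3$. In that case $\limsup_{q'\to q}T(q_0,q')=t_3$.*

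*Proof.* *Normalization.* Let $\delta_\varepsilon(t,x,y)=(\varepsilon t,\varepsilon^3x,\varepsilon^2y)$. We have $\theta=dx$ at $q_*$ and $\rho=\kappa x+\langle a,y\rangle+O(|q|^2)$. Therefore $\mathbf g_\varepsilon=\varepsilon^{-4}\delta_\varepsilon^*\mathbf g$ extends smoothly to $\varepsilon=0$, with
$$\mathbf g_0=|dy|^2-2\,dx\,dt+2\langle a,y\rangle\,dt^2 .$$

*Computation.* The geodesic equations of $\mathbf g_0$ are $t''=0$, $y''=t'^2a$ and $x''=2t'\langle a,y'\rangle$. They are triangular, so the exponential mapping at each point is a diffeomorphism. Along the geodesic from $(0,q_0)$ to $(t,q)$,
$$y(s)=y_0+s(y-y_0)-\tfrac12s(1-s)\,t^2a,\qquad 0\le s\le1 .$$
Integrating the square of its velocity gives
$$\Omega_0=|y-y_0|^2-2(x-x_0)\,t+\langle a,y+y_0\rangle\,t^2-\tfrac1{12}|a|^2t^4 .$$

By the implicit function theorem, this geodesic is the limit of $\mathbf g_\varepsilon$-geodesics with the same extremities. Their images under $\delta_\varepsilon$ lie in $\mathcal O$ for small $\varepsilon$, so they are the geodesics which define $\Omega$. Hence $\varepsilon^{-4}\,\Omega\circ\delta_\varepsilon\to\Omega_0$ pointwise. Since $\Omega$ is smooth, it equals $\Omega_0$ up to terms of weight at least $5$.

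*Preparation.* In particular, $\Omega(t,q_*,q_*)=-\frac1{12}|a|^2t^4+O(t^5)$. The Malgrange preparation theorem [9, Ch. IV] says that a smooth germ vanishing to order exactly $k$ along the $t$-axis is a smooth unit times a monic polynomial of degree $k$ in $t$, whose other coefficients are smooth in the remaining variables and vanish at the base point. Thus $\Omega=-UP$, with $U(0,q_*,q_*)=|a|^2/12$.

Choose $t_*$ and $V$ so that Lemma 2.1 applies and this factorization holds with $U>0$ on $[-t_*,t_*]\times V\times V$. Then shrink $V$ so that all roots of $P$ have modulus less than $t_*$. Items 1 and 2 follow.

If $q\ne q_0$, item 1 gives $P(0)<0$. So the number of positive roots is odd, and the least of them is $T(q_0,q)$. This is item 3.

*Continuity.* If $t_1$ is simple or triple, then $P<0$ on $[0,t_1)$ and $P>0$ just after $t_1$. Strict inequalities persist on compact intervals when $q$ is perturbed, so $T(q_0,\cdot)$ is continuous at $q$.

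Suppose $t_1=t_2<t_3$. Since $P>0$ just after $t_3$, the upper limit is at most $t_3$. By Lemma 2.1 there is a direction $e$ in the $q$-space with $\partial_eP<0$ near $(t_1,q_0,q)$. As $P(\cdot,q_0,q)\le0$ on $[0,t_3]$, we get $P(t,q_0,q+se)<0$ for $t$ in a fixed neighbourhood of $t_1$ and small $s>0$. By continuity, the same holds on the rest of any given compact subinterval of $[0,t_3)$. Hence $T(q_0,q+se)\to t_3$ as $s\to0^+$. ∎

**Remark 2.** For $q_0=q_*$, formula (5) shows that all roots are $O(|x|^{1/3}+|y|^{1/2})$. In particular, $w(q_*)=0$ at a cusp point.

### 2.3. Jump and cut time along abnormal geodesics

Let $\sigma$ be an abnormal geodesic with $\sigma(0)=q_0$ and $\dot\sigma(0)=v$. Its *cut time* $\tau_{\rm cut}$ is the supremum of the $\tau$ such that $T(q_0,\sigma(\tau))=\tau$. For such $\tau$, the *jump* is
$$J(\tau)=\limsup_{q'\to\sigma(\tau)}T(q_0,q')-\tau .$$

**Theorem 2.3.** *Let $q_*$ be a cusp point.*

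1. *Along optimal abnormal arcs, as $q_0\to q_*$ and $\tau\to0^+$,*
$$J(\tau)=2\sqrt{\tau^2+\frac{3\langle v,v+\tau a\rangle}{|a|^2}}-2\tau+o(\tau+|v|).\tag{6}$$
2. *Let $q_0\to q_*$ in the strong current domain, and let the angle between $v$ and $-a$ tend to $\beta\in[0,\pi/2)$. Then*
$$\tau_{\rm cut}\sim\frac{|v|}{|a|\cos\beta},\qquad \frac{\rho(\sigma(\tau_{\rm cut}))}{\rho(q_0)}\to\tan^2\beta ,$$
*and $J(\tau_{\rm cut})=0$ for $q_0$ close enough to $q_*$.*

*Proof.* Put $q=\sigma(\tau)$. By Lemma 2.1, $\tau$ is a multiple root of $P$. We have $q\ne q_0$. Otherwise $\Omega(\cdot,q_0,q)$ would be even, and $P$ would have the five roots $\tau,\tau,-\tau,-\tau,0$. Hence
$$P=(t-\tau)^2(t-t^+)(t-t^-),\qquad t^-<0<t^+ .$$
By Theorem 2.2, the arc is optimal if and only if $t^+\ge\tau$, and then $J=t^+-\tau$. The sum and the product of the roots give the exact formula
$$t^+=\sqrt{(\tau+c_3/2)^2+|c_0|/\tau^2}-\tau-c_3/2 .\tag{7}$$

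*Estimates.* Let $\varepsilon=\tau+|v|$, which tends to $0$ by (3). The acceleration of a geodesic is a continuous function of $(q,u)$, so (4) gives $\ddot\sigma=a+o(1)$. Thus
$$q-q_0=\tau\big(v+\tfrac12\tau a+o(\tau)\big).$$
For $t=0$ we have $\dot\Gamma(0)=(0,q-q_0)+O(|q-q_0|^2)$. So $\Omega(0,q_0,q)\sim|q-q_0|^2$, and
$$\frac{\sqrt{|c_0|}}{\tau}=\frac{\sqrt{12}}{|a|}\,\big|v+\tfrac12\tau a\big|+o(\varepsilon).$$

Near $q_*$, the moderate set is a regular level of $\rho$ and consists of cusp points $q'$. At each of them $\Omega(t,q',q')=O(t^4)$, so $c_3(q',q')=0$. It follows that
$$|c_3(q_0,q)|\le C\big(\rho(q_0)+|q-q_0|\big)=O(\varepsilon^2).$$
The square root in (7) is a Lipschitz function of $\tau+c_3/2$ and $\sqrt{|c_0|}/\tau$. Substituting, we find that $t^+-\tau$ equals the right-hand side of (6), whether the arc is optimal or not. This proves item 1.

*Cut time.* Take $\tau=\mu|v|$ with $\mu>0$ fixed. Then $(t^+-\tau)/|v|$ has a limit with the sign of $1-\mu|a|\cos\beta$. Subarcs of optimal arcs are optimal, so this gives the equivalent of $\tau_{\rm cut}$.

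The continuous function $t^+-\tau$ is nonnegative before $\tau_{\rm cut}$ and negative just after, so it vanishes there. Finally, by (3), the ratio of the values of $\rho$ has the same limit as $|v+\tau_{\rm cut}a|^2/|v|^2$, which is $\tan^2\beta$. ∎

**Remark 3.** To leading order, an abnormal geodesic is a ballistic parabola, optimal until its velocity is orthogonal to its initial velocity. This is where it touches the parabola of safety. By (3), every angle $\beta$ occurs when $n\ge3$. For $n=2$ only $\beta=0$ occurs in item 2. With $v=t_0a$ and $\tau=t_2-t_0$, the leading term of (6) is then the difference of costs computed in [5].

## 3. The value function near a singular point

### 3.1. Semi-normal form and spectrum

Let $q_*$ be a singular point, so that $d\rho=\kappa\theta$ at $q_*$. On $F_0(q_*)^\perp$, define a skew-symmetric operator $B$ and a symmetric operator $N$ by
$$\langle By,y'\rangle=\tfrac12d\theta(y,y'),\qquad \langle Ny,y\rangle=\nabla^2\rho(y,y)-\kappa\langle\nabla_yF_0,y\rangle+\tfrac14\kappa^2|y|^2 .$$
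They depend only on the 2-jet of $(g,F_0)$ at $q_*$. Set
$$L(y,v)=\tfrac12|v|^2-\langle By,v\rangle+\tfrac12\langle Ny,y\rangle-\tfrac18\kappa^2|y|^2 .$$

Throughout this section we use adapted coordinates in which the Hessian $\nabla^2x$ at $q_*$ is the symmetric part of $\nabla\theta$. This only prescribes the 2-jet of the function $x$. The weights of $x$ and $y$ are now $2$ and $1$, and we put $r=|x|^{1/2}+|y|$.

**Lemma 3.1.** *Near $q_*$, every admissible curve satisfies*
$$\dot x\ge\kappa x+L(y,\dot y)-Cr\,(|\dot y|^2+r^2)\quad\text{a.e.}\tag{8}$$
*Moreover, uniformly for bounded $\xi,\eta,\dot\xi,\dot\eta$,*
$$\Delta\big((\varepsilon^2\xi,\varepsilon\eta),(\varepsilon^2\dot\xi,\varepsilon\dot\eta)\big)=\varepsilon^2\big(\dot\xi-\kappa\xi-L(\eta,\dot\eta)\big)+O(\varepsilon^3).\tag{9}$$

*Proof.* The form $\theta-dx$ vanishes at $q_*$, with covariant derivative $\frac12d\theta$. The function $\rho-\kappa x$ is critical at $q_*$, with Hessian $N-\frac14\kappa^2I$ on the $y$-space. Hence
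$$\theta=(1+O(r))\,dx+\langle By+O(r^2),dy\rangle,\qquad \rho=\kappa x+\tfrac12\langle Ny,y\rangle-\tfrac18\kappa^2|y|^2+O(r^3).$$
Substitution in (1) gives (9).

For (8), use $\|\dot q\|^2\ge(1-Cr)|\dot y|^2$ and $r^2|\dot y|\le r(|\dot y|^2+r^2)$ in the inequality $\Delta\ge0$. This gives (8) with $(1+O(r))\dot x$ on the left. Dividing by that factor only changes $C$, because $|\kappa x+L|\le C(|\dot y|^2+r^2)$. ∎

The model $\dot x\ge\kappa x+L$ leads to the quadratic form
$$Q_t(y)=\int_0^te^{-\kappa s}L(y,\dot y)\,ds .$$
With $y=e^{\kappa s/2}z$, it becomes
$$Q_t(y)=\int_0^t\Big(\tfrac12|\dot z|^2-\langle Bz,\dot z\rangle+\tfrac12\langle Nz,z\rangle\Big)ds+\tfrac\kappa4\big[|z|^2\big]_0^t ,\tag{10}$$
and its Euler–Lagrange equation is
$$\ddot z=2B\dot z+Nz.\tag{11}$$

**Proposition 3.2.** *The spectrum of $X_s$ at $(q_*,-F_0(q_*))$ is*
$$\{\kappa\}\cup\{\kappa/2+\lambda;\ \det(\lambda^2I-2\lambda B-N)=0\}.$$

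*Proof.* Give weight $1$ to $v_y$ and to $k=-p_y/p_x$, and let $O_3$ denote terms of weight at least $3$. By (9), near $v=0$ the boundary of the velocity set is the graph $v_x=\kappa x+L(y,v_y)+O_3$. Therefore
$$h(q,k):=\mathbf M(q,(-1,k))=-\kappa x+L^*(y,k)+O_3,$$
where $L^*$ is the Legendre transform of $L$.

By homogeneity of $\mathbf M$, the field $X_s$ reads
$$\dot x=\langle k,h_k\rangle-h,\qquad \dot y=h_k,\qquad \dot k=-h_y-h_xk .$$
Its linearization is block triangular. One block is $\dot x=\kappa x$. The other is $\dot y=L^*_k$, $\dot k=-L^*_y+\kappa k$, which is the Euler–Lagrange system of $e^{-\kappa t}L$. Its solutions are $y=e^{\kappa t/2}z$, with $z$ solving (11). ∎

### 3.2. A brief recap about linear quadratic problems

Let $t_c\in(0,+\infty]$ be the first conjugate time of (11): the least $t>0$ such that a nonzero solution vanishes at $0$ and at $t$. By Jacobi's theorem, $Q_t$ is coercive on $H^1_0(0,t)$ if $t<t_c$, and takes negative values there if $t>t_c$.

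For $\omega\in\mathbb R$, introduce the Hermitian matrix
$$\Pi(\omega)=\omega^2I+2i\omega B+N .$$
If $z$ vanishes at both ends and is extended by zero, Plancherel's formula turns (10) into $\frac1{4\pi}\int\hat z^*\,\Pi\,\hat z\,d\omega$. Consequently
$$t_c=+\infty\iff\Pi(\omega)\ge0\ \text{ for all }\omega\in\mathbb R.\tag{12}$$
An equivalent condition in terms of Jordan blocks is given in [1].

We also need Willems' theorem on the algebraic Riccati equation [13, Thm. 5], for the controllable system $\dot z=u$. *If $\Pi(\omega)\ge0$ for all real $\omega$, there are real symmetric matrices $S_+$ and $S_-$ such that*
$$(S_\pm+B)^{\top}(S_\pm+B)=N\tag{13}$$
*and the eigenvalues of $\pm(S_\pm+B)$ have nonnegative real part.*

### 3.3. The waiting time

The accessibility sets and the value function of the model are described by
$$\Sigma_t(y)=\inf\{e^{\kappa t}Q_t(\eta);\ \eta(0)=0,\ \eta(t)=y\},\qquad T^0(x,y)=\inf\{t>0;\ \Sigma_t(y)<x\}.$$
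For $t<t_c$, the function $\Sigma_t$ is a quadratic form.

**Theorem 3.3.** *At a singular point, $w(q_*)=t_c$. More precisely:*

1. *If $t>t_c$ and $V$ is a neighbourhood of $q_*$, any two points close enough to $q_*$ are joined in $V$ in time exactly $t$.*
2. *If $0<\bar t<t_c$, there are a neighbourhood $V$ and a constant $C$ such that*
$$A_V(q_*,t)\subset\{x\ge\Sigma_t(y)-Cr^3\}\qquad\text{for }0<t\le\bar t .$$
3. *If $(x,y)\ne0$ and $T^0(x,y)<t_c$, then for every small enough neighbourhood $V$,*
$$\lim_{\varepsilon\to0^+}T_V\big(q_*,(\varepsilon^2x,\varepsilon y)\big)=T^0(x,y).$$

*Proof.* *Construction of trajectories.* Suppose $\Sigma_t(y)<x$. Choose a smooth path $\eta$ from $0$ to $y$ with $e^{\kappa t}Q_t(\eta)<x$. There is a constant $\mu>0$ such that the solution of
$$\dot\xi=\kappa\xi+L(\eta,\dot\eta)+\mu,\qquad \xi(0)=0,$$
satisfies $\xi(t)=x$. By (9), the curve $(\varepsilon^2\xi,\varepsilon\eta)$ has $\Delta>0$ on $[0,t]$ for small $\varepsilon$. Thus, for any $V$,
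$$\Sigma_t(y)<x\ \Longrightarrow\ (\varepsilon^2x,\varepsilon y)\in A_V(q_*,t)\ \text{ for small }\varepsilon>0.\tag{14}$$

If $t>t_c$, then $\Sigma_t(0)<0$. The construction with $(x,y)=0$ gives a loop at $q_*$ in $V$ with $\Delta>0$. This loop remains admissible and in $V$ when a small affine function of time is added to it. Item 1 follows.

*Obstruction.* Let $V=\{r<\delta\}$. The constants below are independent of small $\delta$ and of $t\le\bar t$. For an admissible curve in $V$ starting at $q_*$, put
$$\mathcal I=\int_0^t|\dot y|^2ds,\qquad R=r(q(t)),\qquad \bar r=\max_{[0,t]}r(q(s))\le\delta .$$
We have $|y(s)|^2\le\bar t\,\mathcal I$, and (8) gives $\dot x\ge-C(|x|+|y|^2+|\dot y|^2)$. Apply Gronwall's lemma forwards to the negative part of $x$ and backwards to its positive part. This yields $|x(s)|\le C(\mathcal I+R^2)$, so
$$\bar r^2\le C(\mathcal I+R^2).\tag{15}$$
Multiplying (8) by $e^{-\kappa s}$ and integrating, we get
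$$e^{-\kappa t}x(t)\ge Q_t(y)-C\bar r\,(\mathcal I+R^2).\tag{16}$$

Fix $\hat t\in(\bar t,t_c)$ and extend $y$ affinely on $[t,\hat t\,]$, with $y(\hat t)=0$. The extension adds at most $CR^2$ to the quadratic form. Coercivity of $Q_{\hat t}$ therefore gives $Q_t(y)\ge c\,\mathcal I-CR^2$, with $c>0$.

For small $\delta$, inequality (16) now implies $\mathcal I\le CR^2$. Then (15) gives $\bar r\le CR$. Returning to (16), we obtain $x(t)\ge\Sigma_t(y(t))-CR^3$, which is item 2.

*Waiting time.* Item 1 gives $w(q_*)\le t_c$. For $t<t_c$ we have $\Sigma_t(0)=0$. By item 2, the points $(-d,0)$ with $d>0$ small are not reached in $V$ within time $\bar t$. Hence $w(q_*)\ge\bar t$ for every $\bar t<t_c$.

*Profile.* A path can be preceded by a rest at $0$ without changing the value of $e^{\kappa t}Q_t$. So $\Sigma_t(y)$ is nonincreasing in $t$. If $y\ne0$, it is strictly decreasing on $(0,t_c)$. Indeed, minimizers exist there and solve a linear second order equation, so they cannot vanish on an interval.

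Take $\bar t\in(T^0(x,y),t_c)$ and $V$ as in item 2, or smaller. For $t>T^0(x,y)$, implication (14) bounds the upper limit in item 3 by $t$. For $0<t<T^0(x,y)$ and $0<s\le t$, we have $x<\Sigma_t(y)\le\Sigma_s(y)$. The strict inequality comes from strict monotonicity if $y\neq0$, and from $x\ne0$ if $y=0$. Item 2 then bounds the lower limit from below by $t$. ∎

**Remark 4.** Leaving $V$ takes a positive time. So the unconstrained value function is also discontinuous at every singular point:
$$0<\limsup_{q\to q_*}T(q_*,q)\le t_c .$$
We do not claim equality here, since a long excursion may be quicker than a confined one.

### 3.4. Barriers and local controllability

An infinite waiting time does not by itself exclude local controllability, because the neighbourhood in Theorem 3.3(2) depends on $\bar t$. The next result gives an obstruction for all times.

**Theorem 3.4.** *Let $q_*$ be a singular point with $\Pi(\omega)\ge0$ for all real $\omega$. Assume either that $\kappa\ne0$, or that $\Pi(\omega)>0$ for all real $\omega$. Then there is a $C^2$ function $\varphi$ on a neighbourhood $V$ of $q_*$, with $\varphi(q_*)=0$ and $d\varphi(q_*)=\theta$, such that no admissible curve in $V$ goes from $\{\varphi\ge0\}$ to $\{\varphi<0\}$.*

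*Proof.* It suffices to find $\varphi$ with $\dot\varphi\ge-C|\varphi|$ along admissible curves.

*Normalization.* Let $e\ge0$ satisfy $\Pi(\omega)\ge eI$ for all $\omega$. Let $S$ be a symmetric solution of (13), with $N$ replaced by $N-eI$. Put
$$S'=S+\tfrac\kappa2I,\qquad K=S'+B,\qquad \psi=x-\tfrac12\langle S'y,y\rangle,\qquad \zeta=\dot y-Ky .$$
By (13),
$$|Ky|^2=\langle Ny,y\rangle-e|y|^2+\kappa\langle S'y,y\rangle-\tfrac14\kappa^2|y|^2 .$$
Expanding $|\zeta|^2$ then gives the identity
$$\kappa x+L(y,\dot y)-\langle S'y,\dot y\rangle=\kappa\psi+\tfrac12|\zeta|^2+\tfrac e2|y|^2 .$$
Moreover, $|\dot y|^2\le2|\zeta|^2+Cr^2$ and $r^3\le C(|\psi|^{3/2}+|y|^3)$. On a small neighbourhood, (8) therefore implies
$$\dot\psi\ge\kappa\psi+\tfrac14|\zeta|^2+\tfrac e2|y|^2-C_1\big(|\psi|^{3/2}+|y|^3\big).\tag{17}$$

*Case $\Pi>0$.* Since $\Pi(\omega)\sim\omega^2I$ at infinity, we can take $e>0$. The term $\frac e2|y|^2$ absorbs the cubic error, and $\varphi=\psi$ works.

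*Case $\kappa\ne0$.* Take $e=0$. There is no quadratic margin now, and we compensate with a cubic correction. Choose $S=S_+$ if $\kappa>0$ and $S=S_-$ if $\kappa<0$. The eigenvalues of $K/\kappa$ then have real part at least $\frac12$. By Lyapunov's lemma, there is a Euclidean norm $\nu$ on the $y$-space such that
$$d\nu_y(Ky/\kappa)\ge\tfrac5{12}\,\nu(y)\qquad (y\neq0).$$
The function $\nu^3$ is $C^2$, and along the curve
$$\frac d{dt}\,\frac{\nu(y)^3}{\kappa}\ge\tfrac54\nu^3-C_2\,\nu^2|\zeta| .$$

For $m>0$, set $\varphi=\psi+m\nu^3/\kappa$. Then $\kappa\psi=\kappa\varphi-m\nu^3$. We also have $mC_2\nu^2|\zeta|\le\frac14|\zeta|^2+m^2C_2^2\nu^4$. So (17) gives
$$\dot\varphi\ge\kappa\varphi+\tfrac m4\nu^3-m^2C_2^2\nu^4-C_3\big(|\varphi|^{3/2}+m^{3/2}\nu^{9/2}+\nu^3\big),$$
with $C_3>0$ independent of $m$. Take $m=8C_3$. After shrinking $V$, the terms in $\nu$ have a nonnegative sum, and $\dot\varphi\ge-C|\varphi|$. ∎

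**Corollary 3.5.** *Let $q_*$ be a moderate point with $d\rho(q_*)\ne0$. The following are equivalent:*

1. *The system is locally controllable at $q_*$.*
2. *The waiting time $w(q_*)$ is finite.*
3. *Either $q_*$ is a cusp point, or it is a singular point and $\Pi(\omega)$ has a negative eigenvalue for some real $\omega$.*

*Proof.* Condition 3 implies condition 2 by Remark 2, Theorem 3.3 and (12). Condition 2 implies condition 1 by definition. If condition 3 fails, then $q_*$ is singular and $\Pi\ge0$. Since $d\rho=\kappa\theta\neq0$, we have $\kappa\ne0$, and Theorem 3.4 excludes condition 1. ∎

**Remark 5.** Without the assumption $d\rho(q_*)\ne0$, no criterion on the 2-jet exists. In the Euclidean plane, take $F_0=(1\pm y^4)\,\partial/\partial x$. Both currents have the same 2-jet at the origin, with $\kappa=N=0$ and $w=+\infty$.

With the plus sign, $\dot x\ge0$ and local controllability fails. With the minus sign, the upper and lower open halves of a small disc are connected domains of weak current. The ship can leave or reach the axis in a short time using $u=(0,\pm1)$, so the system is locally controllable.

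### 3.5. The 2d and 3d cases

**Surfaces.** Here $B=0$ and $N$ is a number, so the spectrum is $\{\kappa,\ \kappa/2\pm\sqrt N\}$. The normalization $a_{10}=2b_{10}$ of [5] means $\kappa=0$, and gives the spectra found there.

- If $N=-\gamma^2$ with $\gamma>0$, then $w(q_*)=\pi/\gamma$. By (10), $\Sigma_t(y)=\frac12(\gamma\cot\gamma t+\frac\kappa2)\,y^2$ for $t<\pi/\gamma$. For $y\ne0$, with $\operatorname{arccot}$ valued in $(0,\pi)$,
$$T^0(x,y)=\frac1\gamma\operatorname{arccot}\Big(\frac{2x}{\gamma y^2}-\frac\kappa{2\gamma}\Big).$$
- If $N=\lambda^2$ with $\lambda>0$, there is a barrier. Where $y\ne0$ and the argument exceeds $1$,
$$T^0(x,y)=\frac1\lambda\operatorname{arcoth}\Big(\frac{2x}{\lambda y^2}-\frac\kappa{2\lambda}\Big).$$

So $\gamma$ determines the waiting time, while $\lambda$ determines the logarithmic blow-up of the limiting value function.

**Dimension three.** Let $n_1,n_2$ be the eigenvalues of $N$, and let $b=\langle\operatorname{curl}F_0,F_0\rangle$ be the helicity density at $q_*$. The off-diagonal entries of $2B$ are $\pm b$, so
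$$\det\Pi(\omega)=(\omega^2+n_1)(\omega^2+n_2)-b^2\omega^2 .$$
For $n_1,n_2\ge0$, the infimum of $(\omega^2+n_1)(\omega^2+n_2)/\omega^2$ is $(\sqrt{n_1}+\sqrt{n_2})^2$. Hence
$$w(q_*)<+\infty\iff \min(n_1,n_2)<0\quad\text{or}\quad|b|>\sqrt{n_1}+\sqrt{n_2}.$$

For example, consider in Euclidean $\mathbb R^3$ the current
$$F_0=(1+x^2-|y|^2)\frac\partial{\partial x}+2\Big(y_1\frac\partial{\partial y_2}-y_2\frac\partial{\partial y_1}\Big).$$
Then $\rho=x^2+|y|^2+\frac12(x^2-|y|^2)^2$, so the current is strong everywhere except at the origin. There $\kappa=0$, $N=2I$ and $b=4$.

In complex notation, (11) reads $\ddot z=4i\dot z+2z$. Its solutions vanishing at $0$ are the multiples of $e^{2it}\sin\sqrt2\,t$. The system is therefore locally controllable at the origin, with waiting time $\pi/\sqrt2$, although the current is nowhere weak. On a surface, by contrast, a moderate local minimum of $\|F_0\|$ has $N\ge0$ and an infinite waiting time.

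## 4. Conclusion

The two cases of the alternative in [5] give two different behaviours of the value function, in every dimension. Near a cusp point the waiting time vanishes, and a single quartic polynomial gives the short arrival times, the jumps and the cut times of abnormal geodesics.

At a singular point the waiting time is the first conjugate time of the constant abnormal geodesic. Where the moderate set is a regular level of $\|F_0\|$, its finiteness is equivalent to local controllability. The only points where we leave local controllability undecided are those with $\kappa=0$ at which $\Pi$ is nonnegative and degenerate at some frequency. Remark 5 shows that the 2-jet cannot decide this case in general.

## References

[1] A. Agrachev, L. Rizzi and P. Silveira, On conjugate times of LQ optimal control problems, arXiv:1311.2009.

[2] K. Beauchard and F. Marbach, Quadratic obstructions to small-time local controllability for scalar-input differential systems, arXiv:1705.07991.

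[3] B. Bonnard, O. Cots, J. Gergaud and B. Wembe, Abnormal geodesics in 2D-Zermelo navigation problems in the case of revolution and the fan shape of the small time balls, arXiv:2201.03831.

[4] B. Bonnard and I. Kupka, Théorie des singularités de l'application entrée/sortie et optimalité des trajectoires singulières dans le problème du temps minimal, *Forum Math.* 5 (1993), 111–159.

[5] B. Bonnard, J. Rouot and B. Wembe, Accessibility properties of abnormal geodesics in optimal control illustrated by two case studies, arXiv:2202.11545.

[6] E. Caponio, M. A. Javaloyes and M. Sánchez, Wind Finslerian structures: from Zermelo's navigation to the causality of spacetimes, arXiv:1407.5494.

[7] C. Carathéodory, *Calculus of Variations and Partial Differential Equations of the First Order*, Holden-Day, 1965–1967.

[8] A. A. Davydov, Local controllability of typical dynamical inequalities on surfaces, *Proc. Steklov Inst. Math.* 209 (1995), 73–106.

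[9] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*, Springer, 1973.

[10] S. W. Hawking and G. F. R. Ellis, *The Large Scale Structure of Space-Time*, Cambridge University Press, 1973.

[11] E. Minguzzi, Convex neighborhoods for Lipschitz connections and sprays, *Monatsh. Math.* 177 (2015), 569–625.

[12] R. Montgomery, Who's afraid of the Hill boundary?, *SIGMA* 10 (2014), 101.

[13] J. C. Willems, Least squares stationary optimal control and the algebraic Riccati equation, *IEEE Trans. Automat. Control* 16 (1971), 621–634.
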